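# A Short Proof of the Age Formula for Threshold Updating with Intermittent Energy and Data over Erasure Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor with a unit battery and a one-packet buffer serves several sources. Energy and data arrive as independent Poisson processes, transmissions are instantaneous, and erasures are independent and reported by feedback. For this system, Daniel and Arafa expressed the collective long-term average *age of information* (AoI) in closed form, under *maximum-age-first* scheduling with a common waiting *threshold*. We give a shorter, self-contained proof of their theorem, for arbitrary data rates and any number of sources. Reflecting the data arrivals in time identifies the age of a transmitted packet with an exponential variable that is set to zero beyond an independent deadline. Adding up the area under the age curve one transmission attempt at a time then produces the formula term by term. The computation needs two elementary integrals and two geometric series. As a by-product, for $N$ sources with equal data rates and erasure probability $q$, zero is shown to be the best common threshold whenever $N+4q\ge3$.

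## I. Introduction

A monitor can only act on the latest measurement it has received, and the *age of information* (AoI) [3] records how old that measurement is. When the transmitter lives on harvested energy and cannot sample at will, an update needs both an energy unit and a data packet. It may then pay to hold the energy for a while, in the hope that a newer packet arrives.

Daniel and Arafa [1] quantified this trade-off for sources that share one sensor and an erasure channel. Their main result [1, Theorem 1] is a closed form for the collective average AoI under *maximum-age-first* (MAF) scheduling and *threshold* waiting. Their proof has three stages:

1. The distribution of the age at delivery is written as a double integral, specialized to threshold policies, and integrated to get its mean. The specialization is deferred to the thesis [2].
2. Two moments of the time between transmissions are computed.
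3. These give the second moment of a geometric random sum, and then that of a sum over all sources.

In this paper the same theorem is proved under the same assumptions, without using any result of [1] or [2]. A *reflection* of the data arrivals replaces the first stage, so that no distribution function of the age has to be found. The second stage becomes the integration of a three-term tail probability. The third stage is not needed, because the area accumulated during one attempt depends on the past only *linearly*, through the age at which the attempt starts. The whole proof consists of Lemma 1 and Theorem 1 below.

**Related Works.** The model, the policy and the formula are due to [1], which is the closest work. Our comparison is with the argument printed there; we have not examined the derivation in [2], and we know of no other proof. The version with data generated at will is studied in [4]. Closed forms for one source with Poisson energy and data and negligible service time appear in [5], and deterministic waiting for a fresher packet is analyzed in [6]. Reference [7] treats sources that take turns and transmit until success in unit slots, using the first two moments of the time between updates.

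The tools we use are classical. Cutting the area under the age curve into trapezoids goes back to [3]. The reflection symmetry of a Poisson process is a textbook fact [8], and time reversal is applied to the AoI of a different queue in [9]. The proof of [1, Lemma 1] also looks backward from the transmission time, by asking whether a final window contains an arrival. What is added here is to reflect the whole interval up to a deadline that is *independent of the data*, and to do the accounting per attempt.

## II. System Model and Problem Formulation

There are $N\ge1$ sources. Source $j$ produces time-stamped packets as a Poisson process of rate $\lambda_{d,j}>0$, and energy units arrive as a Poisson process of rate $\lambda_e>0$. The sensor stores at most one energy unit and one packet. A transmission takes no time and uses up both, whether or not it succeeds. It is erased with probability $q\in[0,1)$, and the sensor learns the outcome at once. The arrival processes and the erasures are mutually independent.

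The age of source $j$ is $a_j(t)=t-u_j(t)$, where $u_j(t)$ is the newest time-stamp of that source at the destination. At time $0$, all ages are zero and the battery and buffer are empty.

The policy of [1] has two parts.

- *Scheduling.* The buffer admits only packets of the source with the largest age, ties going to the smallest index. An admitted packet replaces the stored one.
- *Waiting.* An *attempt* runs from one transmission, or from time $0$, to the next transmission. Let $\tau_e$ and $\tau_d$ be the times from its start to the first energy arrival and to the first admitted packet. For a fixed threshold $\gamma\ge0$, the attempt lasts
$$W=\max\{\gamma,\tau_e,\tau_d\}.$$

This $W$ is the variable written $w(\max\{e,d\})$ in [1].

An *epoch* of source $j$ runs from one of its deliveries to the next. Let $L_{i,j}$ be the length of the $i$th epoch and $Q_{i,j}$ the integral of $a_j$ over it. The quantity to be evaluated is

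$$\overline{\mathtt{AoI}}_{q,N}(MAF,\gamma)=\frac1N\sum_{j=1}^N\limsup_{n\to\infty}\frac{\sum_{i=1}^n\mathbb E[Q_{i,j}]}{\sum_{i=1}^n\mathbb E[L_{i,j}]}.\tag{1}$$

## III. The Single Source Case

Consider one attempt for a source of rate $\lambda_d$, and let $\Delta$ be the age of the packet sent at its end. Put $\sigma=\lambda_e+\lambda_d$. The only integrals we need are, for $r>0$,

$$A(r)=\int_\gamma^\infty e^{-rt}\,dt=\frac{e^{-r\gamma}}{r},\qquad B(r)=\int_\gamma^\infty te^{-rt}\,dt=\frac{(1+r\gamma)e^{-r\gamma}}{r^2}.$$

**Lemma 1.** *Let $T=\max\{\gamma,\tau_e\}$. Then $\Delta$ has the same distribution as $\tau_d\mathbf 1\{\tau_d\le T\}$, and*

$$\delta:=\mathbb E[\Delta]=\frac1{\lambda_d}-\lambda_d\big(B(\lambda_d)-B(\sigma)\big),\tag{2}$$

$$m:=\mathbb E[W]=\gamma+A(\lambda_e)+A(\lambda_d)-A(\sigma),\tag{3}$$

$$v:=\mathbb E[W^2]=\gamma^2+2\big(B(\lambda_e)+B(\lambda_d)-B(\sigma)\big).\tag{4}$$

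**Proof:** Condition on $T$, which is independent of the data arrivals. If $[0,T]$ contains no packet, the first packet is sent as it arrives, so $\Delta=0$. Otherwise the sensor transmits at time $T$, and $\Delta$ is the distance from $T$ back to the last packet. The reflection $t\mapsto T-t$ preserves the law of the Poisson process on $[0,T]$. It leaves an empty interval empty, and otherwise turns that distance into the first arrival time. This proves the first claim.

Now $P(T<t)$ is $0$ for $t\le\gamma$ and $1-e^{-\lambda_et}$ for $t>\gamma$. Hence

$$\mathbb E[\Delta]=\mathbb E[\tau_d]-\mathbb E\big[\tau_d\mathbf 1\{T<\tau_d\}\big]=\frac1{\lambda_d}-\int_\gamma^\infty t\,\lambda_de^{-\lambda_dt}\big(1-e^{-\lambda_et}\big)\,dt,$$

which is (2). Finally, $P(W>t)$ is $1$ for $t<\gamma$ and $e^{-\lambda_et}+e^{-\lambda_dt}-e^{-\sigma t}$ for $t\ge\gamma$. Integrating it against $dt$ and $2t\,dt$ gives (3) and (4). ∎

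**Remark (agreement with [1]).** Formulas (2)–(4) are compact forms of [1, (16)–(18)]. To see this, put $x=e^{-\lambda_d\gamma}$ and $y=e^{-\lambda_e\gamma}$. Multiplying out (2) gives [1, (16)]:

$$\delta=\frac{1-x}{\lambda_d}-\gamma x\Big(1-\frac{\lambda_d}{\sigma}y\Big)+\frac{\lambda_d}{\sigma^2}xy.$$

The expressions [1, (17), (18)] for $\mathbb E[W^p]$, $p=1,2$, read

$$\gamma^p(1-x)(1-y)+h_p(\lambda_d)x(1-y)+h_p(\lambda_e)y(1-x)+\big[c_p(\lambda_e)+c_p(\lambda_d)\big]xy,$$

where $h_1(r)=\gamma+1/r$, $h_2(r)=\gamma^2+2\gamma/r+2/r^2$, and

$$c_1(r)=\frac{(\sigma-r)(r\sigma\gamma+\sigma+r)}{r\sigma^2},$$

$$c_2(r)=\frac{(\sigma-r)\big(r^2\sigma^2\gamma^2+2r\sigma(\sigma+r)\gamma+2(\sigma^2+\sigma r+r^2)\big)}{r^2\sigma^3}.$$

Distributing the factor $\sigma-r$ shows that $c_p(r)=h_p(r)-(r/\sigma)h_p(\sigma)$. The square bracket therefore equals $h_p(\lambda_e)+h_p(\lambda_d)-h_p(\sigma)$, and the expression collapses to

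$$\gamma^p+g_p(\lambda_e)+g_p(\lambda_d)-g_p(\sigma),\qquad g_p(r)=\big(h_p(r)-\gamma^p\big)e^{-r\gamma}.$$

Since $g_1=A$ and $g_2=2B$, these are (3) and (4).

## IV. The Multiple Sources Case

Let $\delta_k,m_k,v_k$ be the values of (2)–(4) at $\lambda_d=\lambda_{d,k}$, and let $S=m_1+\dots+m_N$. The following is [1, Theorem 1].

**Theorem 1.** *In the model of Section II, for all $N\ge1$, $q\in[0,1)$ and $\gamma\ge0$,*

$$\overline{\mathtt{AoI}}_{q,N}(MAF,\gamma)=\frac1N\sum_{j=1}^N\delta_j+\frac{\sum_kv_k}{2S}+\frac{q\sum_km_k^2}{(1-q)S}+\frac{\sum_{\ell<k}m_\ell m_k}{(1-q)S},\tag{5}$$

*where $k$ and $\ell$ range over $1,\dots,N$.*

**Proof:** The ordering of the ages changes only at deliveries. A delivered packet was generated after the previous transmission, so its source becomes the youngest. The sources therefore take *turns* in the cyclic order $1,\dots,N$, and a turn ends at its first success.

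Every attempt starts with an empty battery and buffer. By the strong Markov property of the arrivals, given the past, its pair $(W,\Delta)$ is distributed as in Section III for the source being served. Its erasure outcome is independent of both the past and this pair. We may thus regard the pairs and the erasure outcomes of all potential attempts as drawn independently in advance.

Fix an epoch of source $j$, with length $L$ and area $Q$. The last three terms of (5) are symmetric in the sources, so we may relabel cyclically and assume $j=N$. The epoch then consists of the turns of sources $1,\dots,N$, and it begins at an age with mean $\delta_N$.

For $n\ge0$, the $(n+1)$th attempt of turn $k$ takes place with probability $q^n$, where $q^0=1$. Turn $k$ therefore has mean length $\sum_nq^nm_k=m_k/(1-q)$, and $\mathbb E[L]=S/(1-q)$.

Given that this attempt takes place, let $a$ be the age of source $N$ at its start. It is the sum of the initial age, the earlier turns and $n$ erased attempts, so its conditional mean is

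$$\delta_N+\sum_{\ell<k}\frac{m_\ell}{1-q}+nm_k.$$

The attempt adds a trapezoid of area $aW+W^2/2$, and its duration $W$ is independent of $a$. Summing these nonnegative areas gives

$$\mathbb E[Q]=\sum_{k=1}^N\sum_{n\ge0}q^n\left[\Big(\delta_N+\sum_{\ell<k}\frac{m_\ell}{1-q}+nm_k\Big)m_k+\frac{v_k}{2}\right].\tag{6}$$

Divide by $\mathbb E[L]$, using $(1-q)\sum_nq^n=1$ and $(1-q)\sum_nnq^n=q/(1-q)$:

$$\frac{\mathbb E[Q]}{\mathbb E[L]}=\delta_N+\frac{\sum_{\ell<k}m_\ell m_k}{(1-q)S}+\frac{q\sum_km_k^2}{(1-q)S}+\frac{\sum_kv_k}{2S}.$$

The values $\mathbb E[Q]$ and $\mathbb E[L]$ are the same for every epoch of the source. The stretch before its first delivery has finite mean length and area by the same sums, so it does not affect (1). Restoring the labels and averaging over $j$ gives (5). ∎

## V. Numerical Evaluations

This section is not part of the proof. It evaluates (5) for equal data rates $\lambda_{d,j}=\lambda_d$, where the formula becomes

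$$f(\gamma)=\delta+\frac{v}{2m}+cm,\qquad c=\frac{2q+N-1}{2(1-q)}.$$

For example, $\lambda_e=\lambda_d=1$ and $\gamma=0$ give $\delta=1/4$, $m=3/2$ and $v=7/2$, so $f(0)=17/12+3c/2$.

The experiments in [1] indicate that waiting stops helping when $q\ge1/2$ or when there are many sources. A similar effect was proved in [10] for one source that generates data at will and has no feedback. The compact forms (2)–(4) confirm the observation of [1].

**Corollary 1.** *If all data rates are equal and $N+4q\ge3$, then $\gamma=0$ is the unique minimizer of (5).*

**Proof:** Let $F=(1-e^{-\lambda_e\gamma})(1-e^{-\lambda_d\gamma})$. Differentiating (2)–(4) in $\gamma$ gives $m'=F$, $v'=2\gamma F$ and $\delta'=\lambda_d\gamma e^{-\lambda_d\gamma}(1-e^{-\lambda_e\gamma})\ge0$. Hence

$$f'(\gamma)=\delta'+F\left(\frac\gamma m+c-\frac{v}{2m^2}\right).$$

By memorylessness, the time remaining in an unfinished attempt is stochastically no larger than a new attempt. Thus $P(W>s+t)\le P(W>s)P(W>t)$, which is the "new better than used" property of reliability theory. Integrating over $s,t\ge0$ gives $v/2\le m^2$. The hypothesis $N+4q\ge3$ says that $c\ge1$, so $f'(\gamma)>0$ for every $\gamma>0$. ∎

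## VI. Conclusions

The Daniel–Arafa formula for MAF scheduling with a common threshold has been derived from one reflection of a Poisson process and the single sum (6). Neither the distribution function of the age at delivery nor the second moment of an epoch has to be computed.

The argument relies on every attempt starting with an empty battery and buffer. It does not cover larger batteries or buffers, and it does not address whether threshold waiting or MAF scheduling is optimal among all policies.

## References

[1] C. Daniel Jr. and A. Arafa, "Timely updating with intermittent energy and data for multiple sources over erasure channels," in *Proc. ISWCS*, 2021. arXiv:2109.07459.

[2] C. Daniel Jr., "Timely updating with intermittent energy and data for multiple sources over erasure channels," M.S. thesis, University of North Carolina at Charlotte, 2021.

[3] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

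[4] A. Arafa, J. Yang, S. Ulukus, and H. V. Poor, "Timely status updating over erasure channels using an energy harvesting sensor: Single and multiple sources," *IEEE Trans. Green Commun. Netw.*, vol. 6, no. 1, 2022. arXiv:2109.06855.

[5] X. Zheng, S. Zhou, Z. Jiang, and Z. Niu, "Closed-form analysis of non-linear age-of-information in status updates with an energy harvesting transmitter," arXiv:1906.00192, 2019.

[6] P. Zou, O. Ozel, and S. Subramaniam, "Waiting before serving: A companion to packet management in status update systems," arXiv:1901.02873, 2019.

[7] S. K. Kaul and R. D. Yates, "Status updates over unreliable multiaccess channels," arXiv:1705.02521, 2017.

[8] J. F. C. Kingman, *Poisson Processes*. Oxford University Press, 1993.

[9] A. Rizk and J.-Y. Le Boudec, "A Palm calculus approach to the distribution of the age of information," arXiv:2204.04643, 2022.

[10] A. Arafa, J. Yang, S. Ulukus, and H. V. Poor, "Online timely status updates with erasures for energy harvesting sensors," arXiv:1811.04912, 2018.
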